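\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The worst-case budget of the Hadamard decomposition with many factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hadamard decomposition approximates a matrix by an element-wise product of low-rank matrices. Its cost is its budget, the sum of their ranks. In experiments, it is often more accurate than a truncated singular value decomposition (SVD) of the same cost. In this paper, we determine its worst-case accuracy when the number $p$ of factors is large. We prove that the budget needed to approximate every real $m$-by-$n$ matrix with relative Frobenius error $\eps$ is
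\[
(1+o(1))\,\frac{mn}{m+n}\,\frac{\ln(1/\eps)}{\ln(p/\eps)}
\]
as $p\to\infty$, uniformly in $m,n\geq p$ and $0<\eps\leq 1-1/\ln p$. A Gaussian matrix needs this budget with high probability. In particular, for a fixed error, every $n$-by-$n$ matrix has a Hadamard approximation of budget $O(n/\ln n)$, whereas the SVD may need a rank proportional to $n$. A randomized algorithm reaches this order in a linear number of operations, using parameters with $O(\ln n)$ significant bits. The saving is in the number of parameters, not in the total number of bits.
\end{abstract}

\section{Introduction}

A low-rank approximation replaces a matrix $X\in\R^{m\times n}$ with a product $WH$, where $W\in\R^{m\times R}$ and $H\in\R^{R\times n}$, and so uses $R(m+n)$ parameters instead of $mn$. We assume $m\geq n$ throughout, and we measure the quality of an approximation $\tilde X$ by its relative error $\|X-\tilde X\|_F/\|X\|_F$. By the Eckart--Young theorem, the truncated singular value decomposition (SVD) gives the best product $WH$. Its worst relative error is
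\begin{equation}\label{eq:svd}
\sqrt{1-R/n},
\end{equation}
which occurs when all singular values of $X$ are equal. A fixed error below one therefore costs a fixed fraction of $mn$ parameters in the worst case.

\paragraph*{The Hadamard Decomposition}
Let $\circ$ denote the element-wise product. A Hadamard decomposition with $p$ factors has the form
\begin{equation}\label{eq:model}
\tilde X=(W_1H_1)\circ\dots\circ(W_pH_p),
\end{equation}
with $W_t\in\R^{m\times r_t}$ and $H_t\in\R^{r_t\times n}$. Its \emph{budget} is $R=\sum_t r_t$, and it has as many parameters as a product $WH$ of rank $R$.

The model with two factors was used for neural networks in~\cite{fedpara} and for data analysis in~\cite{cgm}. Wertz, Vandaele and Gillis~\cite{wvg} gave an algorithm for any number of factors, and proved that the identity matrix needs only a logarithmic budget. They also reported smaller errors than the SVD at equal budget. Further evidence for two factors is given in~\cite{gssv}. These experiments leave open how large the advantage can be, and whether it requires structure in $X$, such as sparsity.

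The algebraic theory~\cite{fow,amo,abo} deals with exact decompositions and their limits. There, a generic matrix cannot be compressed, since comparing dimensions gives $R(m+n)\geq mn$. We show that the situation changes when a fixed error is allowed. To our knowledge, no earlier result gives a budget $o(n)$ for all matrices at any fixed error below one.

\paragraph*{Contribution and outline}
We (i)~give a randomized algorithm that approximates any matrix to a fixed error with budget $O(n/\ln n)$, (ii)~determine the worst-case budget, including its leading constant, for $p\to\infty$, $p\leq n$ and any error $\eps\leq 1-1/\ln p$, and (iii)~do the same for arbitrarily accurate approximations of matrices with a fixed number of distinct entries, such as adjacency matrices.

Our constructions simulate product quantization~\cite{pq} inside the model~\eqref{eq:model}. Saving a logarithm by tabulating short blocks goes back to Lupanov~\cite{lupanov}, and a similar logarithm appears in the capacity of neural networks~\cite{maass}. Our lower bounds follow the counting method of Warren~\cite{warren}; see~\cite{zk} for related covering bounds. The new part is the construction showing that~\eqref{eq:model} attains these bounds.

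Section~\ref{sec:lookup} presents the basic identity and the algorithm. Section~\ref{sec:optimal} states the sharp results, Section~\ref{sec:svd} compares them with the SVD, and Section~\ref{sec:concl} lists open questions. The proofs are in the appendix.

\section{Table look-up with the Hadamard decomposition}\label{sec:lookup}

Split the columns into $G$ groups of $L$ columns, and let $a(j)\in[G]=\{1,\dots,G\}$ be the group of column $j$. Suppose that we have a table of vectors $h_1,\dots,h_P\in\R^{GL}$. Row $i$ wants to copy, on each group $b$, the entries of a vector $h_{t(i,b)}$ of its choice. The resulting matrix is in general not of low rank. However, writing $a=a(j)$, we have
\begin{multline}\label{eq:key}
\prod_{b=1}^G\big(a-b+\delta\,h_{t(i,b)}(j)\big)\\
=\delta\,h_{t(i,a)}(j)\prod_{b\neq a}(a-b)+O(\delta^2)
\end{multline}
as $\delta\to0$. Up to a scaling of the columns, this is the desired entry.

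Now collect the terms of~\eqref{eq:key} with $t(i,b)=t$. They form a polynomial in $a(j)+\delta h_t(j)$ whose coefficients depend only on $i$. If no row uses $t$ more than $r-1$ times, this is a matrix of rank at most $r$. When the choices are balanced, the budget is therefore of order $G$, although each row makes $G$ choices among $P$ possibilities. The information is stored in the way the roots $1,\dots,G$ are distributed among the factors.

Alg.~\ref{alg:lookup} applies this idea with $\delta=1/n$ and groups of logarithmic length. Random shifts balance the choices, and one additional factor stores the scale of each group.

\begin{algorithm}[t]
\caption{Hadamard decomposition by look-up}\label{alg:lookup}
\KwIn{$X\in\R^{m\times n}$ and $\eps\in(0,1)$, with $n$ large}
$L\gets\lfloor\ln n/(2\ln(14/\eps))\rfloor$, $G\gets\lceil n/L\rceil$; pad $X$ with zeros to $GL$ columns\;
List the vectors $v\in\mathbb Z^L$ with $\|v\|_1\leq 3L/(2\eps)$ as $v_0,\dots,v_{Q-1}$, with indices modulo $Q$\;
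$P\gets Q\lceil 2G/Q\rceil$; draw $s_1,\dots,s_G$ independently and uniformly modulo $Q$\;
\For{$t\in[P]$}{
Let $h_t$ be equal to $v_{t+s_b}$ on each group $b$\;
$H_t(:,j)\gets(n\,a(j)+h_t(j),\,1)^T$ for all $j$\;
$W_t(i,:)\gets(0,1)$ for all $i$\;}
$W_0\gets0_{m\times G}$; $H_0(b,j)\gets1$ if $a(j)=b$, else $0$\;
$\pi_a\gets\prod_{b\neq a}n(a-b)$ for all $a\in[G]$\;
\For{$i\in[m]$}{
For the part $x_b$ of row $i$ in each group $b$, set $\gamma_b\gets\eps\|x_b\|_1/L$, and round $x_b/\gamma_b$ to a nearest integer vector $v_{w_b}$ (zero if $x_b=0$)\;
\If{there are distinct $t_1,\dots,t_G\in[P]$ with $t_b\equiv w_b-s_b \pmod Q$}{
$W_{t_b}(i,:)\gets(1,-nb)$ for all $b$\;
$W_0(i,b)\gets\gamma_b/\pi_b$, rounded to $\lceil\log_2n\rceil$ significant bits, for all $b$\;}}
\Return $(W_t,H_t)_{t=0}^P$ without the padded columns\;
\end{algorithm}

\begin{theorem}\label{th:alg}
Fix $\eps\in(0,1)$. For large $n$ and any $X\in\R^{m\times n}$ with $m\geq n$, Alg.~\ref{alg:lookup} performs $O(mn)$ operations and returns a decomposition of budget at most
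\[
11\ln(14/\eps)\,\frac{n}{\ln n}.
\]
Its relative error is at most $\eps$ with probability tending to one as $n\to\infty$, uniformly in $m$ and $X$. The entries of $W_0$ have $\lceil\log_2n\rceil$ significant bits. All other parameters are integers of absolute value at most $2n^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

\section{The optimal budget with $p$ factors}\label{sec:optimal}

Let $R_p(X,\eps)$ be the smallest budget of a decomposition $\tilde X$ with at most $p$ factors such that $\|X-\tilde X\|_F\leq\eps\|X\|_F$. Since $R_1(X,\eps)\leq n$, more than $n$ factors are never useful. The following theorem is our main result.

\begin{theorem}\label{th:main}
For every $\zeta\in(0,1)$ there is $p_0$ with the following property. Let $p_0\leq p\leq n\leq m$ and $0<\eps\leq1-1/\ln p$, and set
\begin{equation}\label{eq:Rstar}
R^*=\frac{mn}{m+n}\,\frac{\ln(1/\eps)}{\ln(p/\eps)}.
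\end{equation}
\begin{enumerate}
\item Every $X\in\R^{m\times n}$ satisfies $R_p(X,\eps)\leq(1+\zeta)R^*$.
\item If $X$ has independent standard normal entries, then $R_p(X,\eps)\geq(1-\zeta)R^*$ with probability at least $1-\eps^{\zeta mn/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:rows}, \ref{app:cross} and~\ref{app:lower}.
\end{proof}

Describing a Gaussian matrix with relative error $\eps$ takes about $mn\log_2(1/\eps)$ bits. Formula~\eqref{eq:Rstar} thus says that each of the $R(m+n)$ parameters can carry $\log_2p+\log_2(1/\eps)$ useful bits, and asymptotically no more. In our construction, the first term comes from the choice of the factor that receives a root. The second comes from a small displacement of that root, which reproduces one more entry of $X$.

Identity~\eqref{eq:key} stores information only in the $W_t$'s, which loses a factor of two for square matrices. To use the $H_t$'s as well, we cover most of $X$ with thin crosses. The two arms of a cross have no row or column in common. The same factors can then perform a look-up by rows on one arm and a look-up by columns on the other.

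When $X$ has few distinct entries, the error can be made arbitrarily small without increasing the budget. Following the terminology of~\cite{abo}, the \emph{border budget} $\underline R_p(X)$ is the smallest $R$ such that $X$ is a limit of decompositions with at most $p$ factors and budget at most $R$.

\begin{theorem}\label{th:finite}
For every integer $q\geq2$ and $\zeta\in(0,1)$ there is $p_0$ with the following property. Let $p_0\leq p\leq n\leq m$, and let $S$ be a set of $q$ real numbers. Every $X\in S^{m\times n}$ satisfies
\[
\underline R_p(X)\leq(1+\zeta)\,\frac{mn}{m+n}\,\frac{\ln q}{\ln p}.
\]
With $1-\zeta$ in place of $1+\zeta$, this holds for at most a fraction $q^{-\zeta mn/2}$ of these matrices.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

For example, the adjacency matrix of any graph on $n$ vertices, however dense, can be approximated arbitrarily well with budget $(1+o(1))\,n/(2\log_2n)$.

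\section{Comparison with the SVD}\label{sec:svd}

\subsection{Equal budget}
Fix a compression ratio $c\in(0,1)$ and let $R=\lfloor c\,mn/(m+n)\rfloor$. By~\eqref{eq:svd}, the worst error of the SVD is at least $\sqrt{1-c}$. For $\eps=p^{-\beta}$, the second fraction in~\eqref{eq:Rstar} equals $\beta/(1+\beta)$. Applying Theorem~\ref{th:main} with $\beta$ on either side of $c/(1-c)$, we find that the worst error with at most $p\leq n$ factors is
\[
p^{-\frac{c}{1-c}+o(1)}\qquad\text{as }p\to\infty.
\]
For instance, take $m=n=p$ and allow half as many parameters as entries. The worst error is $n^{-1+o(1)}$ for the Hadamard decomposition, and tends to $\sqrt3/2$ for the SVD.

\subsection{Gaussian matrices}
Square Gaussian matrices are one of the benchmarks of~\cite{wvg}. With high probability, their squared spectral norm is $O(n)$ and their squared Frobenius norm is $(1+o(1))n^2$. A truncated SVD of rank $o(n)$ therefore has relative error $1-o(1)$. In contrast, Theorem~\ref{th:main} with $p=n$ shows that the budget $\lambda n/\ln n$, for fixed $\lambda>0$, gives the optimal error $e^{-2\lambda}+o(1)$ with high probability.

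Hence a large advantage over the SVD at equal budget does not, by itself, show that the data have a multiplicative structure. With many factors, it also occurs on noise.

\subsection{Limits of the gain}
The gain requires many factors. Since $R_p(X,\eps)$ is nonincreasing in $p$, Theorem~\ref{th:main} implies that, for fixed $p$ and $\eps$, the worst-case budget is of order $n$, as for the SVD.

The gain also concerns parameters rather than storage. By~\eqref{eq:cap} below, any encoding that reaches error $\eps$ on a Gaussian matrix with probability $1/2$ needs at least $(mn-1)\log_2(1/\eps)-1$ bits. For fixed $\eps$, the logarithmic word length in Theorem~\ref{th:alg} is thus of the best possible order.

Finally, the sharp constants are asymptotic. They are obtained through limits whose conditioning we do not control, and they do not predict the errors at the sizes tested in~\cite{wvg}.

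\section{Conclusion}\label{sec:concl}

We determined the asymptotic worst-case trade-off between the budget, the number of factors and the error of the Hadamard decomposition. At a fixed error, $p$ factors improve on the worst case of the SVD by a factor of order $\ln p$, and Gaussian matrices are asymptotically the hardest inputs. Three questions remain open: the exact trade-off for a fixed number of factors such as two, the budget needed for random matrices of rank much smaller than $n$, and whether local methods such as the one of~\cite{wvg} can achieve a gain that grows with $p$.

\appendix

We first analyze Alg.~\ref{alg:lookup}. We then prove the upper bound of Theorem~\ref{th:main}, using first the rows only and then both rows and columns. The lower bound and Theorem~\ref{th:finite} come last.

\subsection{Analysis of the algorithm}\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
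There are at most $2^L\binom{\lfloor sL\rfloor+L}{L}\leq(2e(s+1))^L$ vectors $v\in\mathbb Z^L$ with $\|v\|_1\leq sL$. Hence $Q\leq(14/\eps)^L\leq\sqrt n$. The budget is
\[
G+2P\leq5G+2Q=(10+o(1))\ln(14/\eps)\,n/\ln n.
\]
The bounds on the parameters follow from their definitions. If the list of vectors is stored in a prefix tree, each row takes $O(n)$ operations, and the preparation takes $O(mn)$.

The rounded vector has $\ell_1$ norm at most $L/\eps+L/2$, so it belongs to the list. It satisfies
\[
\|x_b-\gamma_bv_{w_b}\|_2\leq\gamma_b\sqrt L/2\leq\eps\|x_b\|_2/2.
\]
Consider a row $i$ for which $t_1,\dots,t_G$ exist, and a column $j$ in group $a$. Before $W_0$ is rounded, the entry $\tilde X(i,j)$ equals
\[
\gamma_a\,h_{t_a}(j)\prod_{b\neq a}\Big(1+\frac{h_{t_b}(j)}{n(a-b)}\Big).
\]
On group $a$, the vector $h_{t_a}$ equals $v_{w_a}$. The absolute values of the fractions add up to at most $3L(1+\ln n)/(\eps n)=o(1)$. The product and the rounding of $W_0$ therefore change each entry by a factor $1+o(1)$. For large $n$, this row has relative error at most $2\eps/3$.

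The other rows of $\tilde X$ are zero. A row is of this kind only if some residue occurs more than $2G/Q$ times among the independent uniform residues $w_b-s_b$. By the Chernoff bound, this has probability at most $Qe^{-G/(3Q)}=o(1)$. By Markov's inequality, with probability $1-o(1)$ these rows of $X$ have total squared norm at most $\eps^2\|X\|_F^2/2$. Since $4/9+1/2<1$, the claim follows.
\end{proof}

\subsection{An optimal look-up by rows}\label{app:rows}

We say that $Z$ is \emph{$(P,r)$-representable on} a set $\Omega$ of positions if some sequence of Hadamard products of $P$ matrices of rank at most $r$ converges to $Z$ on $\Omega$. We omit $\Omega$ when it contains all positions. This property is preserved by scaling rows, by transposing, and by increasing $r$ or $P$ (add all-one factors).

The first lemma refines~\eqref{eq:key}: each root also provides one arbitrary entry.

\begin{lemma}\label{lem:lookup}
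Split $GL$ columns into $G$ groups of size $L$, and mark one column in each group. Let $h_1,\dots,h_P\in\R^{GL}$. For each row $i$, let $t(i,\cdot):[G]\to[P]$ take each value at most $r-1$ times. If $Z(i,j)=h_{t(i,a(j))}(j)$ for all $i$ and all unmarked $j$, then $Z$ is $(P,r)$-representable.
\end{lemma}
\begin{proof}
Let $z_{ib}$ be the entry of $Z$ in row $i$ and in the marked column of group $b$. Set $y_t(j)=a(j)+\delta h_t(j)$ if $j$ is unmarked, and $y_t(j)=a(j)$ otherwise. Define
\[
X_t(i,j)=\prod_{b:\,t(i,b)=t}\big(y_t(j)-b+\delta^2z_{ib}\big).
\]
Each row of $X_t$ is a combination of the element-wise powers $1,y_t,\dots,y_t^{r-1}$, so $X_t$ has rank at most $r$.

The product $\prod_tX_t(i,j)$ has one term for each $b\in[G]$. As $\delta\to0$, the terms with $b\neq a(j)$ tend to $a(j)-b$. The remaining term is $\delta Z(i,j)+O(\delta^2)$ if $j$ is unmarked, and $\delta^2Z(i,j)$ otherwise. Divide column $j$ of $X_1$ by $\prod_{b\neq a(j)}(a(j)-b)$, and by $\delta$ or $\delta^2$ respectively. The product then tends to $Z$.
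\end{proof}

Next we build one table that balances the choices of all possible rows. This is the usual probabilistic construction of a disperser; see, e.g.,~\cite{sipser}.

\begin{lemma}\label{lem:balance}
Let $\eta\in(0,1)$, $P\leq G\leq(1-\eta)P(r-1)$ and $\eta P/Q\geq\ln Q+2/\eta$. There is a map $\varphi:[G]\times[P]\to[Q]$ with the following property. For all $w_1,\dots,w_G\in[Q]$, there are $t_1,\dots,t_G\in[P]$, taking each value at most $r-1$ times, such that $\varphi(b,t_b)=w_b$ for all but at most $\eta G$ indices $b$.
\end{lemma}
\begin{proof}
Choose the values of $\varphi$ independently and uniformly. For $T\subseteq[P]$ with $|T|\geq\eta P$, call $b$ \emph{bad for $T$} if $\varphi(b,T)\neq[Q]$. For fixed $T$, these events are independent, and each has probability at most $Qe^{-\eta P/Q}\leq e^{-2/\eta}$. The probability that some such $T$ has more than $\eta G$ bad indices is at most $2^P2^Ge^{-2G}<1$. Fix $\varphi$ for which this does not happen.

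Go through $b=1,\dots,G$. Whenever possible, assign $b$ to some $t$ with $\varphi(b,t)=w_b$ that has been used fewer than $r-1$ times. Let $T$ be the set of values used fewer than $r-1$ times at the end. Then $P-|T|\leq G/(r-1)\leq(1-\eta)P$, and every unassigned $b$ is bad for $T$. Hence at most $\eta G$ indices are unassigned. Since $P(r-1)\geq G$, they can be put in the remaining places.
\end{proof}

From now on, $p$ is large, and $o(1)$ denotes a quantity that tends to zero as $p\to\infty$, uniformly in $m$, $n$, $\eps$ and $X$. We set
\begin{gather*}
\ell=\ln p,\quad u=\ln\frac1\eps,\quad c=\frac{u}{\ell+u},\quad \mu=\frac{mn}{m+n},\\
K=\lceil\ell^5\rceil,\quad Q=\lfloor p/K^{15}\rfloor,\quad r=\lceil K^3n/p\rceil.
\end{gather*}
Then $R^*=c\mu$, and the assumptions of Theorem~\ref{th:main} give
\begin{equation}\label{eq:ranges}
u\geq\frac1\ell,\quad c\geq\frac1{\ell^2+1},\quad \mu\geq\frac n2,\quad K^3\leq r\leq\frac{2K^3n}{p}.
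\end{equation}
The next lemma provides the contents of the tables. It describes $L$ entries by $B$ look-ups, each with one arbitrary entry.

\begin{lemma}\label{lem:code}
There are integers $1\leq B\leq L\leq K$ with $B/L\leq(1+o(1))c$, a number $\theta\in[0,1]$, and sets $\mathcal C_1,\dots,\mathcal C_B\subset\R^L$ of at most $Q$ vectors each, with the following property. For every $x\in\R^L$ with $\|x\|_2^2\leq K^3L$, there are $y_1,\dots,y_B\in\R^L$ such that $y_d$ agrees with a vector of $\mathcal C_d$ outside coordinate $d$, and
\begin{equation}\label{eq:code}
\|x-y_1\circ\dots\circ y_B\|_2^2\leq\eps^2\big((1-\theta)\|x\|_2^2+\theta L\big).
\end{equation}
\end{lemma}
\begin{proof}
We distinguish three cases.

\emph{1) $u\leq\sqrt\ell$.} Take $B=1$, $L=\lfloor(\ell-\sqrt\ell)/u\rfloor$ and $\theta=1/L$. Then $\sqrt\ell-2\leq L\leq\ell^2$ and $1/L=(1+o(1))c$. Rogers~\cite{rogers} proved that, for $L\geq9$ and $\rho>1$, a ball of radius $\rho$ in $\R^L$ can be covered by at most $CL^{5/2}\rho^L$ unit balls, where $C$ is an absolute constant.

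For each $k\in[K^3L]$, cover in this way the ball of radius $\sqrt k$ around the origin by balls of radius $\eps\sqrt{(1-\theta)k}$. Let $\mathcal C_1$ be the set of all centers. Since $(1-1/L)^{-L/2}\leq2$,
\[
|\mathcal C_1|\leq2CK^3L^{7/2}e^{uL}\leq2CK^7e^{-\sqrt\ell}\,p\leq Q.
\]
Given $x$, choose $k\in[K^3L]$ with $\|x\|_2^2\leq k\leq\|x\|_2^2+1$. The center of a ball of this covering that contains $x$ satisfies~\eqref{eq:code}, because $\theta L=1$.

\emph{2) $\sqrt\ell<u\leq\ell^{3/2}$.} Let $\lambda=1+\eps/K^2$. Each coordinate $v$ of $x$ satisfies $|v|\leq K^2$, and is within $\eps$ of a number $\pm\eps\lambda^k$. Indeed, take $k=0$ if $|v|<\eps$, and otherwise the largest integer $k$ with $\eps\lambda^k\leq|v|$. In both cases $0\leq k\leq2(K^2/\eps)\ln(K^2/\eps)$. Let $B$ be the smallest integer such that $2^{B-1}$ exceeds this bound. Then
\[
B=\frac{u+O(\ln\ell)}{\ln2}=(1+o(1))\frac{u}{\ln 2}.
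\]
The binary expansion of $k$ writes $\pm\eps\lambda^k$ as a product of one element from each of the sets
\[
S_1=\{-\eps,\eps\},\qquad S_d=\{1,\lambda^{2^{d-2}}\}\quad(2\leq d\leq B).
\]
Take $L=B+\lfloor\log_2Q\rfloor$, $\theta=1$ and $\mathcal C_d=\{1\}^B\times S_d^{L-B}$. Then $L\leq K$ and $B/L=(1+o(1))c$. Put $x(d)$ in coordinate $d$ of $y_d$, and use the above expansions in the last $L-B$ coordinates. The product of the $y_d$'s equals $x$ in the first $B$ coordinates, and is within $\eps$ of $x$ in each other coordinate.

\emph{3) $u>\ell^{3/2}$.} Here $c=1-o(1)$. Take $B=L=\theta=1$, $\mathcal C_1=\{1\}$ and $y_1=x$.
\end{proof}

Combining the three lemmas gives a budget of about $c$ per column, apart from a few exceptional entries.

\begin{lemma}\label{lem:rows}
Let $A$ have $\nu\geq n/K^2$ columns and any number of rows. There are a $(P',r)$-representable matrix $Z$ with $P'\leq(1+o(1))c\nu/r$, and a set $E$ with at most $3\nu/K^3$ positions in each row, such that
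\[
\sum_{(i,j)\notin E}\big(A(i,j)-Z(i,j)\big)^2\leq\eps^2\|A\|_F^2.
\]
\end{lemma}
\begin{proof}
Take $B$, $L$ and the sets $\mathcal C_d$ from Lemma~\ref{lem:code}. Pad $A$ with zeros to $G=\lceil\nu/L\rceil$ groups of $L$ columns, so that $GL=(1+o(1))\nu$. Zero rows are represented exactly. By scaling the others, we may assume that every row has squared norm $GL$.

Let $\eta=K^{-4}$ and $P=\lceil G/((1-\eta)(r-1))\rceil\leq G$. Since $G\geq n/K^3$, \eqref{eq:ranges} gives $P\geq p/(2K^6)$. Hence $P=(1+o(1))G/r$ and
\[
\eta P/Q\geq K^5/2\geq\ln Q+2/\eta,
\]
so Lemma~\ref{lem:balance} provides a map $\varphi$.

In each row, at most $G/K^3$ groups have squared norm above $K^3L$. For these groups, choose $y_d\in\mathcal C_d$ arbitrarily. For the other groups, choose $y_1,\dots,y_B$ by Lemma~\ref{lem:code}.

Fix $d\in[B]$, and index the vectors of $\mathcal C_d$ by $[Q]$, with repetitions if necessary. Let $h_t$ be equal, on group $b$, to the vector of index $\varphi(b,t)$, and mark the $d$th column of each group. Apply Lemma~\ref{lem:balance} to each row, and then Lemma~\ref{lem:lookup}. This gives a $(P,r)$-representable matrix $Z_d$ that agrees with the chosen vectors $y_d$ on all but at most $\eta G$ groups of each row.

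Set $Z=Z_1\circ\dots\circ Z_B$ and $P'=BP\leq(1+o(1))c\nu/r$. In each row, let $E$ consist of the groups of large norm and the groups where some $Z_d$ disagrees with $y_d$. These contain at most $(K^{-3}+B\eta)GL\leq3\nu/K^3$ positions. Summing~\eqref{eq:code} over the other groups of the row gives at most $\eps^2GL$, as required.
\end{proof}

\subsection{Using both the rows and the columns}\label{app:cross}

We need two ways of joining representations. The first one has no cost, and the second one adds up the numbers of factors. Let $J$ be the all-one matrix.

\begin{lemma}\label{lem:join}
\begin{enumerate}
\item[(a)] Suppose that no row and no column meets both $\Omega$ and $\Omega'$. If $Z$ is $(P,r)$-representable on each of them, it is $(P,r)$-representable on $\Omega\cup\Omega'$.
\item[(b)] Partition the rows and the columns into $\rho$ classes each, and let $\Omega_1,\dots,\Omega_k$ be disjoint unions of the resulting blocks. Suppose that $Z$ is $(P_s,r)$-representable on $\Omega_s$ for each $s$, and let $P=\sum_sP_s$. Then the matrix equal to $Z$ on $\bigcup_s\Omega_s$ and to zero elsewhere is $(P+1,r+\rho)$-representable.
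\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write the factors of both representations as $W_tH_t$ with inner dimension $r$. Take the rows of $W_t$ and the columns of $H_t$ from the first representation if they meet $\Omega$, and from the second otherwise.

(b) Let $M_s$ be the indicator matrix of $\Omega_s$, and let $Y_s$ be a Hadamard product of $P_s$ matrices of rank at most $r$. Add $\lambda(J-M_s)$ to each factor of $Y_s$. A matrix that is constant on blocks has rank at most $\rho$, so the new factors have rank at most $r+\rho$. As $\lambda\to\infty$, the product of all $P$ new factors equals $\lambda^{P-P_s}(Y_s+O(1/\lambda))$ on $\Omega_s$. After multiplication by the additional factor $\sum_s\lambda^{P_s-P}M_s$, it tends to $\sum_sM_s\circ Y_s$. Now let $Y_s$ tend to $Z$ on $\Omega_s$.
\end{proof}

The exceptional entries can be repaired with two more factors.

\begin{lemma}\label{lem:repair}
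Let $Y$ and $Z$ have $\nu$ columns and differ in at most $\omega\nu$ entries of each row, where $0<\omega\leq1$. Then
\[
\underline R_{P+2}(Z)\leq\underline R_P(Y)+4\sqrt\omega\,\nu+2.
\]
\end{lemma}
\begin{proof}
Split the columns into $g\leq\sqrt\omega\,\nu+1$ groups of size at most $\lceil\omega^{-1/2}\rceil$. Set $M(i,j)=1$ if row $i$ of $Y$ and row $i$ of $Z$ differ somewhere in the group of $j$, and $M(i,j)=0$ otherwise. Each row of $M$ has at most $k=\lfloor2\sqrt\omega\,\nu\rfloor$ ones, and every linear combination of $M$ and $J$ has rank at most $g$.

Let $Y'$ be a decomposition close to $Y$, with at most $P$ factors and budget at most $\underline R_P(Y)$. By perturbing its parameters, we may assume that it has no zero entry. In each row, interpolate the values $Z(i,j)/Y'(i,j)$ at the ones of $M$ by a polynomial in $j$ of degree less than $k$. This gives a matrix $U$ of rank at most $k$. As $\delta\to0$,
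\[
Y'\circ\big(M+\delta(J-M)\big)\circ\big(U+\delta^{-1}(J-M)\big)
\]
tends to $Z$ where $M=1$, and to $Y'$ elsewhere. The two new factors have total rank at most $2g+k$. Now let $Y'$ tend to $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, part 1]
By adding zero rows and columns, we may assume that $K^2$ divides $m$ and $n$. This changes $\mu$ by a factor $1+o(1)$. Split the rows into $K^2$ classes of equal size, labeled $(\alpha,\sigma)$, and the columns into $K^2$ classes of equal size, labeled $(\beta,\tau)$. All four labels range over $\{0,\dots,K-1\}$.

Let $k=\lceil K\mu/n\rceil\leq K$. Since $n\leq2\mu$ and $(1-\mu/n)m=\mu$,
\begin{equation}\label{eq:arms}
kn\leq(K+2)\mu,\qquad(K-k)m\leq K\mu.
\end{equation}
For $\kappa,s\in\{0,\dots,K-1\}$, let $\Omega_{\kappa,s}$ be the set of positions with $\tau-\sigma\equiv s\pmod K$ and
\[
\begin{cases}
\beta=\kappa,\ \alpha\neq\kappa&\text{if }s<k,\\
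\alpha=\kappa,\ \beta\neq\kappa&\text{if }s\geq k.
\end{cases}
\]
These sets partition the positions with $\alpha\neq\beta$.

\emph{1) Tiles.} Each $\Omega_{\kappa,s}$ consists of $K$ submatrices, one for each $\sigma$, with pairwise disjoint rows and pairwise disjoint columns. We call them tiles. If $s<k$, each tile has $n/K^2$ columns, and we apply Lemma~\ref{lem:rows} to this part of $X$. If $s\geq k$, each tile has $m/K^2$ rows, and we apply Lemma~\ref{lem:rows} to its transpose.

Let $Z$ consist of all these approximations, with zeros where $\alpha=\beta$. By Lemma~\ref{lem:join}(a), $Z$ is representable on $\Omega_{\kappa,s}$ by factors of rank at most $r$. Their number is at most $(1+o(1))cn/(K^2r)$ if $s<k$, and $(1+o(1))cm/(K^2r)$ if $s\geq k$.

\emph{2) Crosses.} For each $\kappa$, consider the two arms $\bigcup_{s<k}\Omega_{\kappa,s}$ and $\bigcup_{s\geq k}\Omega_{\kappa,s}$. By Lemma~\ref{lem:join}(b) and~\eqref{eq:arms}, $Z$ is $(P^*,r+K^2)$-representable on each arm, with
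\[
P^*=(1+o(1))\frac{c\mu}{Kr}.
\]
The additional factor of Lemma~\ref{lem:join}(b) is absorbed here, because $c\mu/(Kr)\geq p/(4K^5)$ by~\eqref{eq:ranges}.

The first arm uses rows with $\alpha\neq\kappa$ and columns with $\beta=\kappa$. The second uses rows with $\alpha=\kappa$ and columns with $\beta\neq\kappa$. By Lemma~\ref{lem:join}(a), $Z$ is therefore $(P^*,r+K^2)$-representable on their union.

Joining the $K$ crosses by Lemma~\ref{lem:join}(b), we find that $Z$ is $(KP^*+1,r+2K^2)$-representable. Since $r\geq K^3$, the budget is $(1+o(1))c\mu$. The number of factors is at most $2n/r\leq2p/K^3\leq p-4$.

\emph{3) Repair.} Define $Z'$ to be equal to $X$ where $\alpha=\beta$ and on the exceptional sets of all tiles, and to $Z$ elsewhere. Summing over the tiles gives $\|X-Z'\|_F\leq\eps\|X\|_F$.

The positions with $\alpha=\beta$ and the exceptions of the tiles with $s<k$ number at most $n/K+3n/K^3\leq2n/K$ in each row. The exceptions of the tiles with $s\geq k$ number at most $3m/K^3$ in each column. Such tiles exist only if $k<K$, which implies $\mu/n\leq1-1/K$ and hence $m\leq Kn$. We apply Lemma~\ref{lem:repair} to the rows and then, if $k<K$, to the columns. This takes at most four factors and a budget $O(n/\sqrt K)$, which is $o(c\mu)$ by~\eqref{eq:ranges}. Thus $\underline R_p(Z')\leq(1+\zeta/2)R^*$ for large $p$.

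Finally, $R^*$ is continuous in $\eps$. Apply the above with an error $\eps'<\eps$ so close to $\eps$ that the budget is at most $(1+\zeta)R^*$. If $X\neq0$, any decomposition close enough to $Z'$ has relative error at most $\eps$. The case $X=0$ is trivial.
\end{proof}

\subsection{The lower bound}\label{app:lower}

We use Warren's theorem~\cite{warren}: for $k\geq D$, the signs of $k$ real polynomials of degree at most $d$ in $D$ variables form at most $(4edk/D)^D$ distinct vectors in $\{-1,1\}^k$.

Let $N=mn$ and $D=R(m+n)$. There are at most $2^R$ ways to write $R$ as an ordered sum of inner dimensions. For each of them with at most $p$ terms, the entries of~\eqref{eq:model} are polynomials of degree at most $2p$ in $D$ variables. Smaller budgets are included, by setting parameters to zero.

\begin{lemma}\label{lem:net}
Let $f:\R^D\to\R^N$ be a polynomial map of degree at most $2p$, let $0<\xi\leq1$, and set $\Lambda=64ep/\xi$. There is a set of at most $(2\Lambda\ln\Lambda)^D$ unit vectors such that every vector $f(z)/\|f(z)\|_2$ with $f(z)\neq0$ is within $\xi$ of one of them.
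\end{lemma}
\begin{proof}
It suffices to bound the size $M$ of a set of such normalized vectors with pairwise distances larger than $\xi$, since a maximal set of this kind has the required property. Write $M=e^{Dx}$. We may assume $x\geq1$.

A uniformly random hyperplane through the origin separates two given vectors of the set with probability at least $\xi/\pi$. Take $k=\lceil2\pi Dx/\xi\rceil$ independent hyperplanes, so that $D\leq k\leq8Dx/\xi$. Some pair remains unseparated with probability at most $M^2e^{-k\xi/\pi}/2\leq1/2$. Hence there are $k$ linear forms that give the $M$ vectors distinct sign vectors without zeros. Composing these forms with $f$ and applying Warren's theorem gives $e^x\leq8epk/D\leq\Lambda x$. Since $x\leq e^{x/2}$, we get $x\leq2\ln\Lambda$, and then $e^x\leq2\Lambda\ln\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, part 2]
The squared distance from $\hat X=X/\|X\|_F$ to a fixed line through the origin is distributed as $U/(U+V)$, where $U$ and $V$ are independent $\chi^2$ variables with $N-1$ and $1$ degrees of freedom. Adding a degree of freedom to $V$ decreases the ratio and gives it the beta distribution with parameters $(N-1)/2$ and $1$. Therefore
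\begin{equation}\label{eq:cap}
\mathbb P\big(\text{$\hat X$ is within $s$ of a fixed line}\big)\leq s^{N-1}.
\end{equation}

Let $R=\lfloor(1-\zeta)R^*\rfloor$, so that $D\leq(1-\zeta)cN$, and let $\xi=\eps/\ell^2$. Suppose that $R_p(X,\eps)\leq R$. Then $\hat X$ is within $\eps$ of the line spanned by a nonzero decomposition of budget $R$ with at most $p$ factors. Its projection on that line has norm at most one. Hence $\hat X$ is within $\eps+\xi$ of the line spanned by one of the vectors of Lemma~\ref{lem:net}, for some choice of the inner dimensions. By~\eqref{eq:cap}, this has probability at most
\[
2^R(2\Lambda\ln\Lambda)^D(\eps+\xi)^{N-1}.
\]
We have $R\leq D$ and $\ln(4\Lambda\ln\Lambda)=(1+o(1))(\ell+u)$. Moreover, $\ln(\eps+\xi)\leq-u+\ell^{-2}\leq-(1-1/\ell)u$ by~\eqref{eq:ranges}. Since $c(\ell+u)=u$, the logarithm of the probability is at most
\[
(1+o(1))(1-\zeta)Nu-(1-o(1))Nu\leq-\zeta Nu/2
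\]
for large $p$.
\end{proof}

\subsection{Matrices with few distinct entries}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Set $c=\ln q/\ell$, which satisfies the bound on $c$ in~\eqref{eq:ranges}, and $c\leq1$ for large $p$. The $o(1)$ terms may now depend on $q$.

For the upper bound, replace Lemma~\ref{lem:code} by $B=1$, $L=\lfloor\ln Q/\ln q\rfloor$ and $\mathcal C_1=S^L$. Then $L\leq K$, $|\mathcal C_1|\leq Q$ and $1/L=(1+o(1))c$. In the proof of Lemma~\ref{lem:rows}, pad with an element of $S$, keep all rows unscaled, and let $y_1$ be the group itself. The only exceptions are those of Lemma~\ref{lem:balance}, and $Z=A$ outside them. The three steps of Appendix~\ref{app:cross} then give $Z'=X$ and $\underline R_p(X)\leq(1+o(1))c\mu$.

For the lower bound, let $R=\lfloor(1-\zeta)c\mu\rfloor$ and $D=R(m+n)$, so that $D=(1-\zeta+o(1))cN$. Choose $q-1$ thresholds strictly between consecutive elements of $S$. If $\tilde X$ is close enough to $X\in S^{m\times n}$, then $X$ is determined by the signs of the $(q-1)N$ differences between an entry of $\tilde X$ and a threshold. By Warren's theorem, the number of such $X$ with $\underline R_p(X)\leq R$ is at most
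\[
2^R(8epqN/D)^D=e^{(1+o(1))D\ell}=q^{(1-\zeta+o(1))N},
\]
which is at most $q^{(1-\zeta/2)N}$ for large $p$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{fedpara} N.~Hyeon-Woo, M.~Ye-Bin, and T.-H.~Oh, ``FedPara: Low-rank Hadamard product for communication-efficient federated learning,'' in \emph{Int. Conf. on Learning Representations}, 2022.
\bibitem{cgm} M.~Ciaperoni, A.~Gionis, and H.~Mannila, ``The Hadamard decomposition problem,'' \emph{Data Min. Knowl. Discov.}, vol.~38, pp.~2306--2347, 2024.
\bibitem{wvg} S.~Wertz, A.~Vandaele, and N.~Gillis, ``Efficient algorithms for the Hadamard decomposition,'' in \emph{IEEE Int. Workshop on Machine Learning for Signal Processing}, 2025, arXiv:2504.13633.
\bibitem{gssv} N.~Gillis, S.~Saha, S.~Sicilia, and A.~Vandaele, ``Manifold-based algorithms for the Hadamard decomposition,'' arXiv:2605.28980, 2026.
\bibitem{fow} N.~Friedenberg, A.~Oneto, and R.~L.~Williams, ``Minkowski sums and Hadamard products of algebraic varieties,'' in \emph{Combinatorial Algebraic Geometry}, Springer, 2017, pp.~133--157.
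\bibitem{amo} D.~Antolini, G.~Mont\'ufar, and A.~Oneto, ``Hadamard ranks of algebraic varieties,'' arXiv:2510.05231, 2025.
\bibitem{abo} D.~Antolini, E.~Ballico, and A.~Oneto, ``Finiteness of Hadamard ranks,'' arXiv:2603.29955, 2026.
\bibitem{pq} H.~J\'egou, M.~Douze, and C.~Schmid, ``Product quantization for nearest neighbor search,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~33, pp.~117--128, 2011.
\bibitem{lupanov} O.~B.~Lupanov, ``On rectifier and switching-and-rectifier schemes,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~111, pp.~1171--1174, 1956.
\bibitem{maass} W.~Maass, ``Neural nets with superlinear VC-dimension,'' \emph{Neural Comput.}, vol.~6, pp.~877--884, 1994.
\bibitem{warren} H.~E.~Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, pp.~167--178, 1968.
\bibitem{zk} Y.~Zhang and J.~Kileel, ``Covering number of real algebraic varieties and beyond: Improved bounds and applications,'' arXiv:2311.05116, 2023.
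\bibitem{sipser} M.~Sipser, ``Expanders, randomness, or time versus space,'' \emph{J. Comput. System Sci.}, vol.~36, pp.~379--383, 1988.
\bibitem{rogers} C.~A.~Rogers, ``Covering a sphere with spheres,'' \emph{Mathematika}, vol.~10, pp.~157--164, 1963.
\end{thebibliography}

\end{document}
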